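# A Square-Root Law for the Split Bregman and Proximity Point Algorithms in Total-Variation-Based Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the proximity point algorithm of Zhu, Shu and Cheng with the split Bregman algorithm on each individual problem. The data term is a positive definite quadratic, the regularizer is convex and Lipschitz, and accuracy is measured by the dual objective gap. Suppose that the proximity point algorithm reaches a given accuracy within $T$ iterations from every dual feasible start. We prove that split Bregman, with a suitable fixed penalty, reaches and keeps that accuracy after $O(\sqrt T)$ iterations, up to a logarithmic factor. The exponent $1/2$ is sharp in this class of problems. The proof rests on an energy that decreases for every penalty. It also shows that split Bregman with a suitable fixed penalty attains the accelerated linear rate under quadratic growth of the dual alone. Finally, a penalty-doubling rule achieves the square-root law without tuning.

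**AMS subject classifications:** 65K10, 90C25, 68U10

**Key words:** Proximity operator, split Bregman algorithm, Douglas–Rachford splitting, total variation, acceleration.

## 1 Introduction

Two families of algorithms are widely used for total variation (TV) restoration [2]. The first takes explicit steps in the dual variable. It includes the Bermúdez–Moreno algorithm [3], Chambolle's projected gradient algorithm [4] and the FP²O algorithm [5]. Zhu, Shu and Cheng [1] combined these into one proximity point scheme, which also handles blur and a wavelet term. The second family is built around the split Bregman algorithm [6].

On the evidence of experiments, [1] concludes that the first family performs better. We ask how the two compare on an arbitrary given problem. Rates over a class of problems do not answer this, since the problem at hand may be much easier than the worst one for either method.

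On the dual problem, the two methods are forward–backward splitting [7] and Douglas–Rachford splitting [8, 9, 10]. If one dual term is smooth and one is strongly convex, the rate of tuned Douglas–Rachford splitting depends on the square root of the condition number [11, 12]. In TV restoration neither dual term is strongly convex. Without strong convexity, square-root gains were known in special linear cases, such as quadratic consensus problems [13, 14] and pairs of subspaces [15].

For one smooth term in general, Davis and Yin [16] proved an $o(1/k)$ rate for the best iterate, and for the last iterate if the penalty is small. Linear convergence of related methods is known under further regularity [17, 18]. Accelerated rates have been obtained by adding momentum, varying the steps, or restarting from averages [19, 20, 21, 22]. We know of no earlier square-root comparison that holds for each nonlinear problem.

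Throughout, we use the assumptions of [1]: a positive definite quadratic data term and a Lipschitz convex regularizer. Accuracy means the dual objective gap, and $L$ is a Lipschitz constant for the gradient of the smooth dual term. Our contributions are the following.

- **A square-root law** (Theorem 5.2). If the proximity point algorithm reaches accuracy $\varepsilon$ within $T$ iterations from every dual feasible start, split Bregman with penalty $\sqrt T/L$ needs $O(\sqrt T)$ iterations, up to a logarithm. In the same sense, it is never slower than the dual FISTA scheme with any restart rule.
- **Acceleration with a fixed penalty** (Theorem 5.1 and Corollary 5.2). If the dual objective has quadratic growth with constant $\mu$, the penalty $1/\sqrt{\mu L}$ gives the last iterate the linear rate $1-1/(2+2\sqrt{L/\mu})$. The dual solution need not be unique.
- **A penalty rule that needs only $L$** (Theorem 5.3). Its best iterate obeys the square-root law at all accuracies simultaneously. Its last iterate converges at the rate $O(k^{-2})$, and at the accelerated rates under Hölder or quadratic growth.

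The proofs use several earlier ideas. Our energy is related to the Douglas–Rachford envelope [23], which is a descent function for small penalties, and to the monotonicity of the residual [24]. Adding a distance to an energy is familiar from the heavy ball method [25]. The links between growth, error bounds and gradient methods are developed in [26, 27]. The test in our penalty rule resembles the restart test of [28].

Section 2 states the problem, and Section 3 puts both algorithms in dual form. Section 4 gives the penalty rule and discusses related schemes. Section 5 contains the analysis, and Section 6 shows that the square root is sharp.

## 2 Problem formulation

We consider
$$\min_u\ \tfrac12\langle Au,u\rangle-\langle g,u\rangle+\varphi(Bu),\tag{2.1}$$
where $A$ is symmetric positive definite, $B$ is any matrix, and $\varphi$ is convex and Lipschitz.

For a blur $K$ and an observed image $f$, take $A=K^\top K+\alpha I$ and $g=K^\top f$. The TVL2 model of [1] is obtained when $B$ is the discrete gradient and $\varphi(Bu)$ is a multiple of the isotropic or anisotropic TV. The TVL1L2 model is obtained by appending a wavelet transform $W$ to $B$ and adding an $\ell_1$ norm to $\varphi$.

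Put $u(p)=A^{-1}(g-B^\top p)$. The dual of (2.1) is to minimize
$$\Phi=F+G,\qquad F(p)=\tfrac12\langle Au(p),u(p)\rangle,\qquad G=\varphi^*.$$
Here $\nabla F(p)=-Bu(p)$. We fix a positive number $L\ge\|BA^{-1}B^\top\|$, so that $\nabla F$ is $L$-Lipschitz.

Since $\varphi$ is Lipschitz, the dual feasible set $Q=\operatorname{dom}G$ has a finite diameter $R$, and $\Phi$ attains its minimum. Define
$$e(p)=\Phi(p)-\min\Phi,\qquad Q_\varepsilon=\{p:e(p)\le\varepsilon\}.$$
Let $u^*$ solve (2.1). Expanding $F$ at a dual minimizer gives
$$\tfrac12\|u(p)-u^*\|_A^2\le e(p),\tag{2.2}$$
where $\|u\|_A^2=\langle Au,u\rangle$. Thus the gap $e$ controls the error in the image.

## 3 The two methods under the proximity operator framework

### 3.1 Proximity operator

Write $\operatorname{prox}_hz=\arg\min_w\{h(w)+\frac12\|w-z\|^2\}$ and
$$S_\gamma z=\operatorname{prox}_{\gamma G}(z-\gamma\nabla F(z)).$$
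We use the following standard facts [29, 30].

**(P1)** For all $x,y$, we have $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2/L$ and
$$0\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac L2\|y-x\|^2.$$

**(P2)** The map $S_\gamma$ is nonexpansive for $0<\gamma\le2/L$. The quotient $\|z-S_\gamma z\|/\gamma$ is nonincreasing in $\gamma>0$.

**(P3)** If $q=S_\gamma z$ and $w\in Q$, then
$$\|q-w\|^2\le\|z-w\|^2+2\gamma\big(e(w)-e(q)\big)+(\gamma L-1)\|q-z\|^2.$$

**(P4)** For differentiable convex $h$, the quotient $\|z-\operatorname{prox}_{\lambda h}z\|/\lambda$ is nonincreasing in $\lambda>0$ and is at most $\|\nabla h(z)\|$.

### 3.2 Dual formulation of the proximity point algorithm

With the step denoted by $\gamma$, schemes (4.4) and (4.5) of [1] read
$$u^m=A^{-1}(g-\gamma B^\top v^m),\qquad v^{m+1}=\kappa v^m+(1-\kappa)(I-\operatorname{prox}_{\varphi/\gamma})(Bu^m+v^m).$$
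By Moreau's identity, $p^m=\gamma v^m$ satisfies
$$p^{m+1}=\kappa p^m+(1-\kappa)S_\gamma p^m.\tag{3.1}$$
We allow the full range $0\le\kappa<1$ and $0<\gamma\le2/L$.

### 3.3 Dual formulation of the split Bregman algorithm

The split Bregman algorithm with penalty $\lambda>0$ and Bregman variable $p^k/\lambda$ is
$$\begin{cases}
u^{k+1}=(A+\lambda B^\top B)^{-1}(g-B^\top p^k+\lambda B^\top d^k),\\
d^{k+1}=\operatorname{prox}_{\varphi/\lambda}(Bu^{k+1}+p^k/\lambda),\\
p^{k+1}=p^k+\lambda(Bu^{k+1}-d^{k+1}).
\end{cases}\tag{3.2}$$
We always take a *consistent* start, meaning that $p^0\in\partial\varphi(d^0)$. Any start becomes consistent after one iteration. For the TV models, $p^0=d^0=0$ is consistent.

Set $x^k=p^k+\lambda(Bu^{k+1}-d^k)$ and $a^k=-Bu^{k+1}$. The first line of (3.2) says that $u^{k+1}=u(x^k)$. Therefore
$$\begin{aligned}
x^k&=p^k-\lambda(a^k+d^k),&\quad a^k&=\nabla F(x^k),\\
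p^{k+1}&=p^k-\lambda(a^k+d^{k+1}),& d^k&\in\partial G(p^k).
\end{aligned}\tag{3.3}$$
We use the notation
$$r^k=a^k+d^k=d^k-Bu^{k+1},\qquad \rho_k=\|r^k\|,\qquad \ell=\lambda L,$$
$$\Gamma=\|\nabla F(p^0)+d^0\|,\qquad E=LR^2+\Gamma^2/L.$$
By convexity, $e(p^0)\le\Gamma R\le E/2$.

Moreover, $x^k=\operatorname{prox}_{\lambda h}p^k$ with $h=F+\langle d^k,\cdot\rangle$. By (P4), $\rho_0\le\Gamma$, and raising $\lambda$ with $(p^k,d^k)$ fixed cannot increase $\rho_k$.

## 4 An iterative algorithm with an adaptive penalty

### 4.1 The penalty rule

**Algorithm 4.1.** Take a consistent start, set $\ell=1$, and repeat the following *stage*.

1. Perform $24\ell$ iterations of (3.2) with $\lambda=\ell/L$.
2. If the residual $\rho$ of the last iteration is at most half that of the first, the stage *succeeds* and $\ell$ is kept. Otherwise it *fails* and $\ell$ is doubled.

The pair $(p,d)$ passes unchanged from one stage to the next. We call $\ell$ the *level*, and number the iterations consecutively across stages.

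### 4.2 Connections with other algorithms

We shall also compare with the inertial schemes
$$p^{m+1}=S_\gamma\big(p^m+\beta_m(p^m-p^{m-1})\big),\qquad p^{-1}=p^0,\quad 0<\gamma\le1/L.\tag{4.1}$$
The numbers $\beta_m\in[0,1]$ may be chosen adaptively. This includes the dual FISTA scheme [31] with any rule for resetting its momentum.

Under periodic boundary conditions, with $W^\top W=I$ if a wavelet term is present, an iteration of either (3.1) or (3.2) needs one linear solve by FFT.

For a general $B$, the following device from [32] avoids inverting $A+\lambda B^\top B$. Choose $C$ with $C^\top C=\|B\|^2I-B^\top B$, append $C$ to $B$, and let $\varphi$ ignore the new components. The new dual components must vanish, so the dual problem and the schemes (3.1) and (4.1) are unchanged. Scheme (3.2) becomes a linearized split Bregman algorithm, which inverts only $A+\lambda\|B\|^2I$. If $A\succeq\alpha I$ with $\alpha>0$, our results apply to it with $L=\|B\|^2/\alpha$. This is the constant behind the step bounds in Corollaries 5.1 and 5.2 of [1].

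## 5 Convergence analysis

The analysis has three parts.

- We construct an energy that decreases for every penalty.
- We introduce a condition number $\chi(\varepsilon)$ and bound the rate of split Bregman in terms of it.
- We show that the iteration counts of (3.1) and (4.1) bound $\chi(\varepsilon)$ from above.

The penalty is fixed until Section 5.4.

### 5.1 An energy for every penalty

Define
$$e_k(w)=F(x^k)+\langle a^k,w-x^k\rangle+G(w)-\min\Phi.$$
By (P1) and (3.3),
$$e_k\le e,\qquad r^k\in\partial e_k(p^k),\qquad e(p^k)\le e_k(p^k)+\tfrac12\lambda\ell\rho_k^2.\tag{5.1}$$
The energy is
$$V_k=e_k(p^k)+\lambda(\ell+\tfrac32)\rho_k^2.$$
It follows from (5.1) that
$$e(p^k)+\frac{\ell^2}{2L}\rho_k^2\ \le\ V_k\ \le\ e(p^k)+\frac{\ell(\ell+3/2)}{L}\rho_k^2.\tag{5.2}$$
Since $\|u^{k+1}-u(p^k)\|_A^2\le L\|x^k-p^k\|^2=\ell^2\rho_k^2/L$, inequalities (2.2) and (5.2) also give
$$\|u^{k+1}-u^*\|_A^2\le4V_k.\tag{5.3}$$

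**Lemma 5.1.** *Let $\lambda>0$ and $H=\ell+2$. Then*
$$\|p^{k+1}-p^k\|\le\lambda\rho_k,\qquad \rho_{k+1}\le\rho_k,\qquad V_{k+1}\le V_k-\lambda\rho_k^2.\tag{5.4}$$
*Moreover, for every $w\in Q$,*
$$\frac{\|p^{k+1}-w\|^2}{2\lambda}+HV_{k+1}\le\frac{\|p^k-w\|^2}{2\lambda}+HV_k-\big(V_k-e(w)\big).\tag{5.5}$$

*Proof.* Put $\xi=a^k+d^{k+1}$, $\eta=a^{k+1}-a^k$ and $\zeta=d^{k+1}-d^k$. Then $r^k=\xi-\zeta$ and $r^{k+1}=\xi+\eta$. By (3.3),
$$p^{k+1}-p^k=-\lambda\xi,\qquad p^{k+1}-x^k=-\lambda\zeta,\qquad x^{k+1}-x^k=-\lambda(\xi+\eta+\zeta).$$
Monotonicity of $\partial G$ gives $\langle\xi,\zeta\rangle\le0$. Hence $\|\xi\|\le\rho_k$, which is the first claim.

By (P1), $-\langle\eta,\xi+\eta+\zeta\rangle\ge\|\eta\|^2/\ell$. Thus $\Delta=\rho_k^2-\rho_{k+1}^2$ satisfies
$$\begin{aligned}
\Delta&=\|\eta+\zeta\|^2-2\langle\eta,\xi+\eta+\zeta\rangle-2\langle\xi,\zeta\rangle\\
&\ge\|\eta+\zeta\|^2+\frac2\ell\|\eta\|^2-2\langle\xi,\zeta\rangle.
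\end{aligned}$$
The three terms in the last line are nonnegative, which proves the second claim.

The Cauchy–Schwarz inequality gives
$$\|\zeta\|^2\le\big(\|\eta+\zeta\|+\|\eta\|\big)^2\le\Big(1+\frac\ell2\Big)\Big(\|\eta+\zeta\|^2+\frac2\ell\|\eta\|^2\Big).$$
Consequently,
$$\rho_k^2-\|\xi\|^2=\|\zeta\|^2-2\langle\xi,\zeta\rangle\le\Big(1+\frac\ell2\Big)\Delta,\qquad
|\langle\eta,\zeta\rangle|\le\frac{\|\eta\|^2+\|\zeta\|^2}{2}\le\frac{1+\ell}2\Delta.\tag{5.6}$$

The tangent plane of $F$ at $x^{k+1}$ minus its tangent plane at $x^k$ has gradient $\eta$ and is nonpositive at $x^k$. Therefore
$$e_{k+1}(p^{k+1})-e_k(p^{k+1})\le\langle\eta,p^{k+1}-x^k\rangle=-\lambda\langle\eta,\zeta\rangle.$$
Also $\xi\in\partial e_k(p^{k+1})$, so $e_k(p^{k+1})-e_k(p^k)\le-\lambda\|\xi\|^2$. Adding these inequalities and using (5.6), we obtain
$$e_{k+1}(p^{k+1})-e_k(p^k)\le-\lambda\rho_k^2+\lambda(\ell+\tfrac32)\Delta.$$
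This is the third claim.

Finally, the subgradient inequalities for $e_k$ at $p^{k+1}$ and at $p^k$ give
$$e(w)\ge e_k(p^{k+1})+\langle\xi,w-p^{k+1}\rangle\ge e_k(p^k)-\lambda\langle r^k,\xi\rangle+\langle\xi,w-p^{k+1}\rangle.$$
It follows that
$$\begin{aligned}
\frac{\|p^{k+1}-w\|^2-\|p^k-w\|^2}{2\lambda}
&=\langle\xi,w-p^{k+1}\rangle-\frac\lambda2\|\xi\|^2\\
&\le e(w)-e_k(p^k)+\frac\lambda2\rho_k^2\\
&=e(w)-V_k+H\lambda\rho_k^2.
\end{aligned}$$
Since $\lambda\rho_k^2\le V_k-V_{k+1}$, this proves (5.5). □

A first consequence is a last-iterate rate without a restriction on the penalty such as the one in [16].

**Corollary 5.1.** *For every fixed $\lambda>0$, we have $e(p^k)=o(1/k)$ and $\rho_k=o(1/k)$.*

*Proof.* Summing (5.5) with $w\in Q_0$ shows that $\sum_kV_k<\infty$. As $V_k$ is nonnegative and nonincreasing, $V_k=o(1/k)$. Now use $e(p^k)\le V_k$ and the bound $k\lambda\rho_{2k}^2\le V_k$, which follows from (5.4). □

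### 5.2 A condition number for each accuracy

**Definition 5.1.** For $\varepsilon\ge0$, let
$$\chi(\varepsilon)=\frac L2\sup_{p\in Q\setminus Q_\varepsilon}\frac{\operatorname{dist}(p,Q_\varepsilon)^2}{e(p)-\varepsilon},$$
with $\chi(\varepsilon)=0$ if $Q_\varepsilon=Q$.

If $e(p)\ge\frac\mu2\operatorname{dist}(p,Q_0)^2$ on $Q$, then $\chi(0)\le L/\mu$. For $\varepsilon>0$, the number $\chi(\varepsilon)$ is finite without any growth assumption.

**Lemma 5.2.** *Let $\varepsilon>0$.*

*(a) If $p\in Q\setminus Q_\varepsilon$ and $w\in Q_\varepsilon$, then*
$$\frac{\operatorname{dist}(p,Q_\varepsilon)^2}{e(p)-\varepsilon}\le\frac{(e(p)-\varepsilon)\|p-w\|^2}{(e(p)-e(w))^2}\le\frac{\|p-w\|^2}{e(p)-e(w)}.$$

*(b) We have $\chi(\varepsilon)\le LR^2/(8\varepsilon)$. If $e(p)\ge\mu\operatorname{dist}(p,Q_0)^s$ on $Q$, with $\mu>0$ and $s>2$, then $\chi(\varepsilon)\le\frac L2\mu^{-2/s}\varepsilon^{-(1-2/s)}$.*

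*(c) If $\varepsilon\le E/2$ and $\varepsilon'=\varepsilon-\varepsilon^2/E$, then $\chi(\varepsilon')\le\chi(\varepsilon)+1$.*

*Proof.* (a) Put $\theta=(e(p)-\varepsilon)/(e(p)-e(w))\in(0,1]$. By convexity, $p+\theta(w-p)\in Q_\varepsilon$.

(b) Apply (a) with $w$ the projection of $p$ onto $Q_0$. For the first bound, use $(t-\varepsilon)/t^2\le1/(4\varepsilon)$. For the second, use $\|p-w\|^2\le(e(p)/\mu)^{2/s}$.

(c) Put $\delta=\varepsilon^2/E$. Since $\varepsilon\le2\varepsilon'$, the function $(t-\varepsilon')/t^2$ increases on $[\varepsilon',\varepsilon]$. Thus (a), applied with $w\in Q_0$, gives
$$\operatorname{dist}(p,Q_{\varepsilon'})^2\le\frac{R^2\delta}{\varepsilon^2}\big(e(p)-\varepsilon'\big)\le\frac{e(p)-\varepsilon'}L\qquad\text{if }\varepsilon'<e(p)\le\varepsilon.$$
In particular, every point of $Q_\varepsilon$ lies within $\sqrt{\delta/L}$ of $Q_{\varepsilon'}$. For $e(p)>\varepsilon$, the triangle and Cauchy–Schwarz inequalities now give
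$$\operatorname{dist}(p,Q_{\varepsilon'})^2\le\frac1L\Big(\sqrt{2\chi(\varepsilon)(e(p)-\varepsilon)}+\sqrt\delta\Big)^2\le\frac{2\chi(\varepsilon)+1}{L}\big(e(p)-\varepsilon'\big).\qquad\square$$

**Theorem 5.1.** *Let $\lambda>0$, and let $\varepsilon\ge0$ satisfy $\chi(\varepsilon)<\infty$. Put*
$$M=2+\lambda L+\frac{\chi(\varepsilon)}{\lambda L}.$$
*From every consistent start, the iterates of (3.2) satisfy*
$$e(p^k)\le V_k\le\varepsilon+3(V_0-\varepsilon)_+\Big(1-\frac1M\Big)^k\qquad(k\ge0).$$

*Proof.* Write $\chi=\chi(\varepsilon)$, $\theta=1-1/M$, $y_j=V_j-\varepsilon$, and
$$Z_j=\frac{\operatorname{dist}(p^j,Q_\varepsilon)^2}{2\lambda}+Hy_j.$$
We may assume that $y_k>0$. Then $y_0\ge\dots\ge y_k>0$.

Taking for $w$ in (5.5) the projection of $p^j$ onto $Q_\varepsilon$ gives $Z_{j+1}\le Z_j-y_j$. For $j\le k$, Definition 5.1 and (5.2) give
$$Z_j\le\frac\chi\ell\big(e(p^j)-\varepsilon\big)_++Hy_j\le My_j.$$
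Hence $Z_{j+1}\le\theta Z_j$, and $Z_j\le My_0\theta^j$ for $j\le k$.

Let $i=\lceil\chi/\ell\rceil$, so that $H+i\ge M$ and $i\le M-1$. If $k\ge i$, then
$$Hy_k\le Z_k\le Z_{k-i}-iy_k,$$
and therefore $y_k\le y_0\theta^{k-i}$. The same bound holds for $k<i$, since $y_k\le y_0$. Finally,
$$\theta^{-i}\le\Big(1+\frac1{M-1}\Big)^{M-1}<3.\qquad\square$$

Taking $\varepsilon=0$ gives the accelerated linear rate.

**Corollary 5.2.** *Suppose that $e(p)\ge\frac\mu2\operatorname{dist}(p,Q_0)^2$ on $Q$, with $\mu>0$. For $\lambda=1/\sqrt{\mu L}$,*
$$e(p^k)\le V_k\le3V_0\Big(1-\frac1{2+2\sqrt{L/\mu}}\Big)^k.$$

**Remark 5.1.** Lemma 5.1, Theorem 5.1 and both corollaries use only (3.3), (P1) and the existence of a minimizer. They therefore hold for the Douglas–Rachford iteration (3.3) with any convex $L$-smooth $F$ and any proper closed convex $G$ whose sum has a minimizer. The growth inequality is needed only on $\{e\le V_0\}$, which contains all the iterates.

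### 5.3 The square-root law

We say that (3.1) or (4.1) *reaches accuracy $\varepsilon$ within $T$ iterations* if, for every $p^0\in Q$, some $p^m$ with $m\le T$ lies in $Q_\varepsilon$.

**Proposition 5.1.** *Let $\varepsilon>0$ and $T\ge1$.*

*(a) If (3.1) reaches accuracy $\varepsilon$ within $T$ iterations, then $\chi(\varepsilon)\le12T$.*

*(b) If (4.1) reaches accuracy $\varepsilon$ within $T$ iterations, then $\chi(\varepsilon)\le T^2$.*

*Proof.* Fix $p=p^0\in Q\setminus Q_\varepsilon$.

(a) By Lemma 5.2(a) and $\gamma L\le2$, it suffices to find $w\in Q_\varepsilon$ with
$$\|p-w\|^2\le6\gamma(T+1)\big(e(p)-e(w)\big).\tag{5.7}$$
Let $\hat q=S_{\gamma/2}p$. By (P3), $\|\hat q-p\|^2\le\gamma(e(p)-e(\hat q))$. If $\hat q\in Q_\varepsilon$, take $w=\hat q$. Otherwise (P2) gives
$$\|S_\gamma p-p\|^2\le4\gamma\big(e(p)-\varepsilon\big).$$

Put $q^m=S_\gamma p^m$. Nonexpansiveness yields
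$$\|q^{m+1}-p^{m+1}\|\le\|p^{m+1}-p^m\|+\|q^m-p^{m+1}\|=\|q^m-p^m\|.$$
Also $e(q^m)\le e(p^m)$, by (P3) with $z=w=p^m$. So there is a first index $j\le T$ with $q^j\in Q_\varepsilon$.

Set $\Delta=e(p)-e(q^j)\ge e(p)-\varepsilon$. For $m\le j$ we have $e(p)-e(q^m)\le\Delta$ and $\|q^m-p^m\|^2\le4\gamma\Delta$. Thus (P3), with $z=p^m$ and $w=p$, gives
$$\|q^m-p\|^2\le\|p^m-p\|^2+6\gamma\Delta.$$
By convexity, the right side also bounds $\|p^{m+1}-p\|^2$. Induction proves (5.7) for $w=q^j$.

(b) Apply (P3) with $w=p^m$. Since $\beta_m\in[0,1]$ and $\gamma L\le1$, the quantity
$$e(p^m)+\frac{\|p^m-p^{m-1}\|^2}{2\gamma}$$
is nonincreasing. Let $j\le T$ be the first index with $p^j\in Q_\varepsilon$. Each of the first $j$ steps has squared length at most $2\gamma(e(p)-e(p^j))$. Hence $\|p-p^j\|^2\le2\gamma T^2(e(p)-e(p^j))$, and Lemma 5.2(a) applies. □

**Theorem 5.2 (Square-root law).** *Fix a problem (2.1) and a consistent start for (3.2). Let $0<\varepsilon\le E/2$ and $T\ge1$. Assume one of the following.*

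*(i) For some $\kappa\in[0,1)$ and $\gamma\in(0,2/L]$, the proximity point algorithm (3.1) reaches accuracy $\varepsilon$ within $T$ iterations from every start in $Q$.*

*(ii) Some inertial scheme (4.1) reaches accuracy $\varepsilon$ within $\sqrt T$ iterations from every start in $Q$.*

*Then split Bregman with the fixed penalty $\lambda=\sqrt T/L$ satisfies*
$$e(p^k)\le\varepsilon\quad\text{and}\quad\|u^{k+1}-u^*\|_A^2\le4\varepsilon\qquad\text{for all }k\ge32\sqrt T\,\ln\frac{3\sqrt T\,E}{\varepsilon}.$$

*Proof.* Put $\varepsilon'=\varepsilon-\varepsilon^2/E$. Proposition 5.1 and Lemma 5.2(c) give $\chi(\varepsilon')\le13T$. Since $\ell=\sqrt T$, Theorem 5.1 applies at accuracy $\varepsilon'$ with $M\le16\sqrt T$.

By (5.2), $V_0\le E/2+\frac52TE\le3TE$. Therefore
$$V_k\le\varepsilon'+9TE\exp\Big(-\frac{k}{16\sqrt T}\Big).$$
For the stated $k$, the last term is at most $\varepsilon^2/E$, so $V_k\le\varepsilon$. Now use (5.2) and (5.3). □

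The next proposition shows that the gain requires a large penalty.

**Proposition 5.2.** *Let $\varepsilon>0$ and $N\ge1$. Suppose that, from every consistent start with $\Gamma\le R/\lambda$, scheme (3.2) produces a point of $Q_\varepsilon$ within $N$ iterations. Then $N\ge\chi(\varepsilon)/(2\lambda L)$.*

*Proof.* Let $\sigma=N\lambda$. By (5.4), each such start satisfies $\operatorname{dist}(p^0,Q_\varepsilon)\le\sigma\Gamma$.

Given $p\in Q\setminus Q_\varepsilon$, put $q=\operatorname{prox}_{\sigma\Phi}p$. Then $(p-q)/\sigma=\nabla F(q)+d$ for some $d\in\partial G(q)$, and $\|p-q\|^2\le\sigma(e(p)-e(q))$. The start $(q,d)$ has $\Gamma=\|p-q\|/\sigma\le R/\lambda$. Hence $\operatorname{dist}(q,Q_\varepsilon)\le\|p-q\|$.

If $q\notin Q_\varepsilon$, it follows that
$$\operatorname{dist}(p,Q_\varepsilon)^2\le4\|p-q\|^2\le4\sigma\big(e(p)-\varepsilon\big).$$
If $q\in Q_\varepsilon$, Lemma 5.2(a) gives the same bound on the distance. Thus $\chi(\varepsilon)\le2L\sigma$. □

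Together with Theorem 5.1, this determines the worst iteration count over these starts for $1\le\lambda L\le\sqrt{\chi(\varepsilon)}$. It is of order $\chi(\varepsilon)/(\lambda L)$, up to a logarithm.

The only value of $\lambda$ reported in [1] is $\alpha/4$. For the TVL2 model with $L=8/\alpha$, this gives $\lambda L=2$. At such a penalty, split Bregman has no square-root gain.

### 5.4 Convergence with the adaptive penalty

By Lemma 5.1 and Section 3.3, $\rho_k$ is nonincreasing throughout Algorithm 4.1, including when the penalty changes.

**Lemma 5.3.** *Let $\varepsilon\ge0$, and let $\ell_*\in\{1,2,4,\dots\}$ satisfy $\ell_*^2\ge\chi(\varepsilon)$. Suppose that iteration $k$ of Algorithm 4.1 has level $\ell$.*

*(a) If $\ell\le\ell_*$, then*
$$e(p^k)\le\varepsilon+\frac{3\ell_*^2\rho_k^2}{L}\le\varepsilon+48\ell_*^2E\,4^{-k/(24\ell_*)}.$$

*(b) If $\ell>\ell_*$, then $\ell^2\rho_k^2\le16L\varepsilon$ and $e(p^k)\le25\varepsilon$. Moreover, $e(p^j)<\varepsilon$ for some $j<k$.*

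*Proof.* Write $\chi=\chi(\varepsilon)$ and $y=(e(p^k)-\varepsilon)_+$. By (5.1) and Definition 5.1,
$$y\le\rho_k\operatorname{dist}(p^k,Q_\varepsilon)+\frac{\ell^2\rho_k^2}{2L}\le\frac y2+\frac{\chi\rho_k^2}{L}+\frac{\ell^2\rho_k^2}{2L}.$$
Thus every iteration satisfies
$$e(p^k)\le\varepsilon+(2\chi+\ell^2)\rho_k^2/L.\tag{5.8}$$

(a) The first inequality follows from (5.8). Suppose that $J$ successful stages were completed before iteration $k$. The completed failed stages have distinct levels below $\ell_*$, so together they contain fewer than $24\ell_*$ iterations. Counting the current stage as well gives $k\le24\ell_*(J+2)$. Now use $\rho_k^2\le4^{-J}\Gamma^2\le4^{-J}LE$.

(b) Level $\ell$ was entered after a failed stage at level $h=\ell/2\ge\ell_*$. Let $i$ and $j$ be the first and last iterations of that stage. Then $j-i\ge23h$ and $\rho_i<2\rho_j$.

By (5.8) and (5.2), $V_i-\varepsilon\le\frac{11}2h^2\rho_i^2/L$. Theorem 5.1 applies within the stage with $M\le4h$. Since $\frac{33}2\exp(-23/4)<\frac1{16}$, we obtain
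$$e(p^j)+\frac{h^2\rho_j^2}{2L}\le V_j\le\varepsilon+\frac{h^2\rho_i^2}{16L}<\varepsilon+\frac{h^2\rho_j^2}{4L}.$$
Hence $e(p^j)<\varepsilon$ and $h^2\rho_k^2\le h^2\rho_j^2\le4L\varepsilon$. Finally, (5.8) gives $e(p^k)\le\varepsilon+6h^2\rho_k^2/L\le25\varepsilon$. □

**Theorem 5.3.** *For every problem (2.1) and every consistent start, Algorithm 4.1 has the following properties.*

*(a) For every $0<\varepsilon\le E/2$ and every $k\ge72\sqrt{1+\chi(\varepsilon)}\,\log_2(6E/\varepsilon)$,*
$$\min_{j\le k}e(p^j)\le\varepsilon,\qquad e(p^k)\le25\varepsilon.$$
*Under either hypothesis of Theorem 5.2, $1+\chi(\varepsilon)\le13T$.*

*(b) If $\chi(0)<\infty$, then*
$$e(p^k)\le192\big(1+\chi(0)\big)E\,2^{-k/(24\sqrt{1+\chi(0)})}.$$

*(c) Suppose that $\chi(\varepsilon)\le(E_1/\varepsilon)^\nu$ for all $\varepsilon>0$, where $E_1\ge E$ and $0<\nu\le1$. Then*
$$e(p^k)\le25E_1\Big(\frac{480}{\nu k}\Big)^{2/\nu}\qquad(k>240/\nu).$$

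*Proof.* (a) Let $\ell_*$ be the least power of two with $\ell_*^2\ge1+\chi(\varepsilon)$. By Lemma 5.2(b),
$$\ell_*^2\le4\big(1+\chi(\varepsilon)\big)\le4E/\varepsilon.$$
By Lemma 5.2(c), we may apply Lemma 5.3 at accuracy $\varepsilon'=\varepsilon-\varepsilon^2/E$. If the level exceeds $\ell_*$, both claims follow. Otherwise,
$$e(p^k)\le\varepsilon'+\frac{192E^2}{\varepsilon}\Big(\frac{\varepsilon}{6E}\Big)^3\le\varepsilon.$$

(b) Take $\varepsilon=0$ and choose $\ell_*$ in the same way. The case in Lemma 5.3(b) is impossible, so Lemma 5.3(a) applies to every $k$.

(c) Put $\varepsilon_\ell=E_1\ell^{-2/\nu}$, so that $\chi(\varepsilon_\ell)\le\ell^2$. Every residual at level $\ell$ satisfies
$$\ell^2\rho^2\le16L\varepsilon_{\ell/2}.\tag{5.9}$$
For $\ell\ge2$ this follows from Lemma 5.3(b). For $\ell=1$ it follows from $\Gamma^2\le LE_1$.

Fix a power of two $\ell_*$, and suppose that $e(p^k)>25\varepsilon_{\ell_*}$. By Lemma 5.3, iteration $k$ has level at most $\ell_*$, and
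$$\ell_*^2\rho_k^2>8L\varepsilon_{\ell_*}.$$
Let $J_i$ count the successful stages completed at level $2^{-i}\ell_*$ before iteration $k$. Each divides $\rho^2$ by at least four. Comparison with (5.9) gives
$$4^{J_i}\le2\cdot4^{\,i+(i+1)/\nu},$$
so $J_i\le2(i+1)/\nu$. Each level has at most one other stage. Therefore
$$k\le24\ell_*\sum_{i\ge0}2^{-i}\Big(\frac{2(i+1)}\nu+1\Big)\le\frac{240\ell_*}{\nu}.$$

Given $k>240/\nu$, take the largest power of two with $\ell_*<\nu k/240$. The preceding argument shows that $e(p^k)\le25\varepsilon_{\ell_*}$. Since $\ell_*\ge\nu k/480$, the claim follows. □

By Lemma 5.2(b), part (c) always applies with $\nu=1$ and $E_1=E$, giving $e(p^k)=O(E/k^2)$. Under Hölder growth of order $s>2$, it gives $e(p^k)=O(k^{-2s/(s-2)})$. These are the rates of optimally restarted accelerated gradient methods [33]. Algorithm 4.1 attains them without knowing the order or the constant of growth.

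## 6 An example

We show that the exponent $1/2$ in Theorem 5.2 cannot be lowered by any choice of fixed penalty.

For an integer $T\ge2$, let $s=T^{-1/2}$ and $c=\sqrt{1-s^2}$. Take
$$A=1,\qquad g=0,\qquad B=(s,c)^\top,\qquad\varphi(d)=|d_1|.$$
Then we may take $L=1$, and we have $Q=[-1,1]\times\{0\}$ and $e(p)=s^2p_1^2/2$. For $\varepsilon=s^2/8$, membership in $Q_\varepsilon$ means $|p_1|\le1/2$.

Scheme (3.1) with $\gamma=1$ and $\kappa=0$ multiplies $p_1$ by $1-1/T$ at each step. It therefore reaches accuracy $\varepsilon$ within $T$ iterations.

Now run (3.2) from $p^0=(1,0)$ and $d^0=0$, with any $\lambda>0$. Put $z=(p_1,\lambda d_2)$ and $\theta=\lambda/(1+\lambda)$. As long as the constraint $|p_1|\le1$ causes no truncation, $d_1$ stays zero and
$$z^+=(z_1,0)-\theta(sz_1-cz_2)(s,c).$$
The function $\|z^+\|^2$ is convex in $\theta$. It equals $z_1^2$ at $\theta=0$ and $c^2\|z\|^2$ at $\theta=1$. By induction, $\|z^+\|\le\|z\|\le1$, so truncation never occurs.

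Each iteration therefore changes $p_1$ by at most $s$. At least $\sqrt T/2$ iterations are needed to enter $Q_\varepsilon$, whatever the penalty. Since $E=4+s^2$, Theorem 5.2 gives the upper bound $O(\sqrt T\log T)$ for this problem.

## 7 Conclusions

For each problem (2.1) and each accuracy in the dual gap, the number $\chi(\varepsilon)$ links the two algorithms. From its worst feasible start, the proximity point algorithm needs at least a constant multiple of $\chi(\varepsilon)$ iterations. Split Bregman needs $O(\sqrt{1+\chi(\varepsilon)})$ iterations, up to a logarithm, either with a suitable fixed penalty or with the doubling rule.

The comparison does not rank two runs from one particular start, so it does not contradict the timings in [1]. We have not optimized the constants or tested the rule numerically. It remains open whether the full logarithmic factor in Theorem 5.2 is necessary.
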